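\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PC}[2]{\mathcal{L}_{#1}^{#2}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\fam}{\mathfrak{K}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The finite suborders of $p$-cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex cone orders its ambient space, and we ask how much of a $p$-cone can be recovered from the finite posets that occur in this order. We prove that, for $1<p<\infty$ and in dimension at least three, these posets determine the $p$-cone up to linear isomorphism among all proper cones. We also find all inclusions between the classes of posets of two such cones. In particular, for $p\neq 2$, some finite poset occurs in the three-dimensional $p$-cone but in no dual of a $p$-cone, whatever the dimension and the inner product. The main tool is a linearization theorem: if the Hilbert metric of a cone $C$ is Gromov hyperbolic, then an arbitrary family of cones realizes all finite suborders of $C$ if and only if $C$ is a limit of linear slices of that family.
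\end{abstract}

\section{Introduction}\label{sec:int}
This paper is about the partial orders defined by the $p$-cones
\[
\PC{p}{n+1}=\{(t,x)\in\R\times\R^n \mid t\geq\norm{x}_p\}.
\]
For a cone $K$, write $x\leq_K y$ if $y-x\in K$, and let $\Pos(K)$ be the class of finite posets that embed in this order. Thus $\Pos(\PC{p}{n+1})$ records the possible patterns of containment among finitely many $\ell_p$-balls in $\R^n$. For $p,q\in(1,\infty)$ and $m,n\geq2$, we prove that
\begin{align}
\Pos(\PC{p}{m+1})\subseteq\Pos(\PC{q}{n+1})
&\iff m\leq n\ \text{ and }\ p\in\{2,q\},\label{eq:fixed}\\
\Pos(\PC{p}{m+1})\subseteq\bigcup_{k\geq 2}\Pos(\PC{q}{k+1})
&\iff p\in\{2,q\}\ \text{ or }\ q<p<2.\label{eq:free}
\end{align}
We also prove that every proper cone with the same finite suborders as $\PC{p}{n+1}$ is linearly isomorphic to it. All of this rests on Theorem~\ref{thm:lin}, which converts order embeddings of finite sets into linear maps. That theorem applies to every source cone with a Gromov hyperbolic Hilbert metric, and it places no restriction on the targets.

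The question is suggested by the work of Ito and Louren\c{c}o \cite{IL}. They showed that $\PC{p}{n+1}$ and $\PC{q}{n+1}$ are not isomorphic for $p<q$ and $n\geq2$, unless $(p,q,n)=(1,\infty,2)$, and that no inner product makes a $p$-cone with $p\neq2$ self-dual. For the two polyhedral cones their obstruction is a finite count. For the others it is the differentiability of the boundary. It is natural to ask whether a finite, combinatorial obstruction exists there too. Corollaries~\ref{cor:pq} and~\ref{cor:dual} say that it does.

The \emph{whole} order determines a $p$-cone, by theorems of Alexandrov--Zeeman type: for strictly convex cones of dimension at least three, order isomorphisms between the ambient spaces are affine \cite{Al,AS,Ze}. These theorems do not apply to finite pieces, whose embeddings can be extremely distorted. Indeed, by \eqref{eq:fixed}, every finite piece of the order of $\PC{2}{n+1}$ occurs in $\PC{q}{n+1}$.

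Earlier work on finite pieces has concentrated on $p=2$, where they are called \emph{sphere orders}. Brightwell and Winkler \cite{BW} proved that they detect the dimension, which is the case $p=q=2$ of \eqref{eq:fixed}. Felsner, Fishburn and Trotter \cite{FFT} used Ramsey theory to prove that the grid $\{0,\ldots,N\}^3$ is not a sphere order for large $N$. Recently Meyer \cite{Me} gave the first explicit poset that is not a sphere order, the six-dimensional Boolean lattice. We need the theorem of \cite{FFT} for all $p$, and the proof given here is quantitative: the first missing grid has side of order $\max(p,p/(p-1))$, and $N=14$ suffices for $p=2$.

The closest result we know on recovering a shape from finite patterns is due to Abrahamsen and Walczak \cite{AW}. They proved that the intersection graphs of homothets of a smooth planar convex body determine it up to affine maps. Containment behaves differently, since it is invariant under projective maps and passes to their degenerations. In its form, Theorem~\ref{thm:lin} is modelled on Ribe's theorem \cite{Ri}, which extracts linear embeddings of finite-dimensional subspaces from nonlinear maps of Banach spaces.

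Here is the idea of the proof. A supporting functional $\psi$ of the source cone splits a finite set into an upper and a lower part. After an order embedding, some positive functional on the target makes the same split. The ratio of its heights above and below the cut is monotone along a boundary ray in $\ker\psi$, so it is almost constant at most places. At such a place there are two possibilities. Either the target functional is nearly a monotone function of $\psi$, or it jumps by an unbounded factor across a hyperplane. If the first happens for enough $\psi$, the derivative of a suitable smoothing of the embedding is the linear map we want. Otherwise the jumps produce slices close to orthants of high dimension, and these supply the linear map instead.

Section~\ref{sec:prel} fixes notation and collects facts on slices and $p$-cones. Section~\ref{sec:tools} develops the tools on grids and thresholds. The main results are proved in Section~\ref{sec:main}.

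\section{Preliminaries}\label{sec:prel}
All vector spaces are real and finite-dimensional. A cone is \emph{proper} if it is closed, convex and pointed and has nonempty interior. Throughout, $\fam$ is a family of proper cones, of possibly unbounded dimensions.

The \emph{dual cone} $K^*$ consists of the linear functionals that are nonnegative on $K$. The dual with respect to any inner product is isomorphic to it. We call $K$ \emph{strictly convex} if each nonzero element of $K^*$ vanishes on at most one ray of $K$. The standard unit vectors are denoted by $\ee_i$, and $\one$ is their sum.

An \emph{embedding} of a poset $P$ in the order of $K$ is a map $f$ such that $x\leq y$ if and only if $f(x)\leq_K f(y)$. We put $\Pos(\fam)=\bigcup_{K\in\fam}\Pos(K)$.

\subsection{On limits of slices}
For closed convex cones $C,C'\subseteq\R^d$, let $\dist(C,C')$ be the Hausdorff distance between their intersections with the unit ball. This gives a compact metric space on which $GL_d(\R)$ acts continuously. If $C_\nu\to C$, then each compact subset of $\intr C$ is eventually contained in $C_\nu$, and each point outside $C$ is eventually outside $C_\nu$.

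A proper cone $C\subseteq\R^d$ is a \emph{limit slice} of $\fam$ if
\[
T_\nu^{-1}(K_\nu)\to C
\]
for some $K_\nu\in\fam$ and some linear maps $T_\nu$ defined on $\R^d$. Since $C$ contains no line, $T_\nu$ is injective for large $\nu$.

\begin{proposition}\label{prop:slice}
Let $C\subseteq\R^d$ be a proper cone.
\begin{enumerate}
\item[(i)] If $C$ is a limit slice of $\fam$, then $\Pos(C)\subseteq\Pos(\fam)$.
\item[(ii)] Suppose that, for all finite sets $A\subseteq\Z^d\cap\intr C$ and $B\subseteq\Z^d\setminus C$, there are $K\in\fam$ and a linear map $T$ with
\begin{equation}\label{eq:AB}
TA\subseteq K,\qquad TB\cap K=\emptyset.
\end{equation}
Then $C$ is a limit slice of $\fam$.
\end{enumerate}
\end{proposition}
\begin{proof}
$(i)$ Let $f$ embed a finite poset in the order of $C$, and let $e\in\intr C$. Add $\epsilon\,|\{y\mid y\leq x\}|\,e$ to $f(x)$. For small $\epsilon>0$ this is still an embedding, and now $x<y$ implies $f(y)-f(x)\in\intr C$. Hence $T_\nu\circ f$ is an embedding for large $\nu$.

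$(ii)$ Let $A$ and $B$ exhaust $\Z^d\cap\intr C$ and $\Z^d\setminus C$, and let $C'$ be a subsequential limit of the resulting cones $T^{-1}(K)$. Then $C'\supseteq C$. If $C'\neq C$, some integer point outside $C$ is interior to $C'$. That point eventually belongs to $T^{-1}(K)$, contrary to \eqref{eq:AB}.
\end{proof}

\subsection{$p$-cones}
The dual of $\PC{p}{n+1}$ is $\PC{p^*}{n+1}$, where $1/p+1/p^*=1$. The cones $\PC{1}{n+1}$ and $\PC{\infty}{n+1}$ have $2^n$ and $2n$ facets, respectively, and they are isomorphic when $n=2$. The automorphisms of $\PC{2}{n+1}$ act transitively on its interior. For the other exponents we will use the following result.

\begin{proposition}[Ito and Louren\c{c}o \cite{IL}]\label{prop:IL}
Let $n\geq2$ and $p\neq2$. Every automorphism of $\PC{p}{n+1}$ is a positive multiple of $\operatorname{diag}(1,P)$, where $P$ is a signed permutation matrix.
\end{proposition}

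Two kinds of limit slices are classical. The first comes from the rescaling used by Benz\'ecri \cite{Bz}, and the second from stable random variables.

\begin{proposition}\label{prop:known}
Let $m\geq2$ and $q\in(1,\infty)$.
\begin{enumerate}
\item[(i)] $\PC{2}{m+1}$ is a limit slice of $\PC{q}{n+1}$ for every $n\geq m$.
\item[(ii)] If $q<p<2$, then $\PC{p}{m+1}$ is a limit slice of $\{\PC{q}{n+1}\mid n\geq2\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
$(i)$ We may take $n=m$. The unit sphere of $\ell_q^m$ is $C^2$ and positively curved at any point with no zero coordinate. In suitable affine coordinates $(y,s)\in\R^{m-1}\times\R$ centered there, the ball is locally given by $s\geq\norm{y}_2^2+o(\norm{y}_2^2)$. In the corresponding homogeneous coordinates, the preimages of $\PC{q}{m+1}$ under $(t,y,s)\mapsto(t,\epsilon y,\epsilon^2s)$ converge to $\{t,s\geq0,\ ts\geq\norm{y}_2^2\}$. This cone is isomorphic to $\PC{2}{m+1}$.

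$(ii)$ The space $\ell_p^m$ is isometric to a subspace of $L_q[0,1]$ by \cite{BDK}. Approximation by simple functions gives linear maps $S_\nu$ into spaces $\ell_q^{n_\nu}$ with $\norm{S_\nu x}_q\to\norm{x}_p$. Take $T_\nu(t,x)=(t,S_\nu x)$.
\end{proof}

\section{Grids, thresholds and the Hilbert metric}\label{sec:tools}
Let $f$ embed a poset in the order of $K$. A \emph{test function} for $f$ is a function $g=\phi\circ f-c$, where $\phi\in K^*$ and $c\in\R$. Test functions are monotone. If $a\not\leq b$, then $f(b)-f(a)$ can be separated from $K$, so there is a test function with
\begin{equation}\label{eq:test}
g(x)>0\ \text{ for all }x\geq a,\qquad g(x)<0\ \text{ for all }x\leq b.
\end{equation}

\subsection{Grids}
Let $G_N^k=\{0,\ldots,N\}^k$ with the coordinatewise order. For $k\geq2$ and a proper cone $K$, define
\[
\tau_k(K)=\inf\Big\{\sum_{i\neq j}\phi_i(v_j)\ \Big|\ v_1,\ldots,v_k\in K,\ \ \phi_1,\ldots,\phi_k\in K^*,\ \ \phi_i(v_i)=1\text{ for all }i\Big\}.
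\]
Clearly $\tau_k(K^*)=\tau_k(K)$. This linear quantity governs which grids can be embedded.

\begin{proposition}\label{prop:grid}
Let $K$ be a proper cone and $k\geq2$.
\begin{enumerate}
\item[(i)] If $N\tau_k(K)<1$, then $G_N^k\in\Pos(K)$.
\item[(ii)] If $G_N^k\in\Pos(K)$ and $N>k(k-1)$, then $\tau_k(K)<\dfrac{k(k-1)^2}{N-k(k-1)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
$(i)$ Choose $v_j,\phi_i$ with $N\sum_{i\neq j}\phi_i(v_j)<1$. The map $f(x)=\sum_jx_jv_j$ is monotone. If $x_i>y_i$, then $\phi_i(f(y)-f(x))\leq-1+N\sum_{j\neq i}\phi_i(v_j)<0$.

$(ii)$ Let $f$ be an embedding. By \eqref{eq:test}, for each $i$ and each integer $0\leq s<N$ there is a test function $g_{i,s}$ that is positive on $\{x_i>s\}$ and negative on $\{x_i\leq s\}$. For a grid point $x$ with $x_i<N$, put
\[
\theta_i(x)=\frac{g(x+\ee_i)}{g(x+\ee_i)-g(x)}\in(0,1),\qquad g=g_{i,x_i}.
\]
This is nondecreasing in $x_j$ for $j\neq i$. So, for $x\in\{0,\ldots,N-1\}^k$,
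\[
\delta_i(x):=\theta_i(x+\one-\ee_i)-\theta_i(x)\geq0.
\]
The sum $\sum_x\delta_i(x)$ telescopes along at most $(k-1)N^{k-1}$ lines of direction $\one-\ee_i$, and each line contributes less than $1$. We can therefore fix $x$ with
\[
\delta:=\sum_i\delta_i(x)<k(k-1)/N.
\]

Consider the cube $x+\{0,1\}^k$. Fix $i$ and let $g=g_{i,x_i}$. On the lower face in direction $i$, the function $-g$ ranges from $\alpha=-g(x+\one-\ee_i)$ to $\alpha'=-g(x)$. On the upper face, $g$ ranges from $\beta=g(x+\ee_i)$ to $\beta'=g(x+\one)$. Select a face on which $g$ has the smaller oscillation $\gamma=\min(\alpha'-\alpha,\beta'-\beta)$. We have
\[
\delta_i(x)=\frac{\beta'}{\alpha+\beta'}-\frac{\beta}{\alpha'+\beta}\geq\frac{\gamma}{\alpha+\beta+\gamma},
\qquad\text{so}\qquad
\frac{\gamma}{\alpha+\beta}\leq\frac{\delta_i(x)}{1-\delta}.
\]

The $k$ selected faces meet in a vertex. Let $v_j\in K$ be the upward increment of $f$ along the edge of direction $j$ at that vertex, and let $\phi_i$ be the functional defining $g_{i,x_i}$. Then $\phi_i(v_i)\geq\alpha+\beta$. For $j\neq i$, the $j$-th edge lies in the face selected for $i$, so $\phi_i(v_j)\leq\gamma$. Normalizing the $\phi_i$ gives $\tau_k(K)\leq(k-1)\delta/(1-\delta)$, and the claim follows.
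\end{proof}

We now estimate $\tau_3$ for the $p$-cones. The comparison with $p=2$ uses the Mazur map.

\begin{proposition}\label{prop:tau}
Let $p\in(1,\infty)$, $\bar p=\max(p,p^*)$ and $n\geq2$. Then
\[
\tau_3(\PC{2}{n+1})\geq\frac32,\qquad\tau_3(\PC{p}{n+1})\geq\frac{3}{8(\bar p-1)},\qquad\tau_3(\PC{p}{4})<\frac{4}{\bar p}.
\]
Consequently $G_N^3$ occurs in $\PC{p}{4}$ if $N\leq\bar p/4$, and in no $p$-cone if $N\geq32\bar p$. The grid $G_{14}^3$ is not a sphere order.
\end{proposition}
\begin{proof}
We identify functionals with vectors and index the first coordinate by $0$. Let $v_j,\phi_i\in\PC{2}{n+1}$ satisfy $\phi_i(v_i)=1$. After a small perturbation and an automorphism, we may assume that $\sum_jv_j$ lies on the axis $\R_+(1,0)$. Since $1=\phi_i(v_i)\leq2\phi_{i0}v_{i0}$,
\[
\sum_{i,j}\phi_i(v_j)=\Big(\sum_i\phi_{i0}\Big)\Big(\sum_jv_{j0}\Big)\geq\Big(\sum_i\sqrt{\phi_{i0}v_{i0}}\Big)^2\geq\frac92.
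\]
This proves the first bound.

Put $r=1/\bar p$. For real $a,b$, let $\hat a=\sign(a)|a|^{p/2}$ and $\check b=\sign(b)|b|^{p^*/2}$. Then
\begin{equation}\label{eq:young}
\frac r2(\hat a-\check b)^2\leq\frac{|a|^p}{p}+\frac{|b|^{p^*}}{p^*}-ab\leq2(1-r)(\hat a-\check b)^2.
\end{equation}
For $ab\geq0$, this holds with the better constants $r$ and $1-r$, by the refined and reverse Young inequalities \cite{KM1,KM2}. For $ab<0$, Young's inequality places the middle term between $r(\hat a^2+\check b^2)$ and $2(1-r)(\hat a^2+\check b^2)$, which suffices. If $\norm{x}_p=\norm{y}_{p^*}=1$, summing \eqref{eq:young} over the coordinates gives
\[
r(1-\langle\hat x,\check y\rangle)\leq1-\langle x,y\rangle\leq4(1-r)(1-\langle\hat x,\check y\rangle).
\]
Write $v_j\in\PC{p}{n+1}$ and $\phi_i\in\PC{p^*}{n+1}$ as nonnegative combinations of such vectors $(1,x)$ and $(1,-y)$. Replacing these by $(1,\hat x)$ and $(1,-\check y)$ gives $v_j',\phi_i'\in\PC{2}{n+1}$ with
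\[
r\,\phi_i'(v_j')\leq\phi_i(v_j)\leq4(1-r)\,\phi_i'(v_j').
\]
The second bound now follows from the first.

For the third, duality allows us to assume $p\geq2$. The vectors $v_j=(3^{1/p},2\ee_j-\one)$ and $\phi_i=(1,\ee_i)$ give
\[
\tau_3(\PC{p}{4})\leq6\,\frac{3^{1/p}-1}{3^{1/p}+1}\leq\frac{3\log3}{p}<\frac4p.
\]
The statements about grids follow from Proposition~\ref{prop:grid}, whose second part reads $\tau_3<12/(N-6)$.
\end{proof}

\subsection{The Hilbert metric}
The \emph{Hilbert metric} on the interior rays of a proper cone $C$ is
\[
d_C(x,y)=\log\inf\{\beta/\alpha\mid\alpha,\beta>0,\ \alpha x\leq_Cy\leq_C\beta x\}.
\]
We call $C$ \emph{Gromov hyperbolic} if this metric is. Benoist \cite[Proposition 1.6]{Be} proved that this happens if and only if every proper cone in the closure of $GL_d(\R)\cdot C$ is strictly convex.

\begin{proposition}\label{prop:hyp}
For a proper cone $C$ of dimension at least three, the following are equivalent.
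\begin{enumerate}
\item[(i)] $C$ is Gromov hyperbolic.
\item[(ii)] $\tau_3(C)>0$.
\item[(iii)] $G_N^3\notin\Pos(C)$ for some $N$.
\end{enumerate}
In that case, every limit slice of $C$ or of $C^*$ is strictly convex.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:grid} shows that $(ii)$ and $(iii)$ are equivalent, in any dimension. Hence they pass to the dual cone and, by Proposition~\ref{prop:slice}, to limit slices.

Next, $(ii)$ implies strict convexity. Indeed, suppose that a nonzero $\phi_3\in C^*$ vanishes on a plane $W$ spanned by two vectors of $C$. Let $v_1,v_2$ generate $C\cap W$, and let $\epsilon>0$. Separating $v_2-\epsilon v_1$ and $v_1-\epsilon v_2$ from $C$, we obtain $\phi_1,\phi_2\in C^*$ with $\phi_i(v_i)=1$ and $\phi_1(v_2),\phi_2(v_1)<\epsilon$. Take $v_3\in\intr C$ so small that $\phi_1(v_3),\phi_2(v_3)<\epsilon$, and normalize $\phi_3$. Then $\tau_3(C)<4\epsilon$.

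This proves the last assertion and, by Benoist's criterion, that $(ii)$ implies $(i)$.

Finally, suppose that $\tau_3(C)=0$. In a minimizing sequence we may take the $v_j$ to be interior. The preimages of $C$ under the maps $x\mapsto\sum_jx_jv_j$ converge to $\R^3_+$. Their Hilbert metrics are restrictions of $d_C$ and converge pointwise to that of $\R^3_+$. The four-point condition for hyperbolicity passes to such limits, whereas the Hilbert geometry of $\R^3_+$ is a normed plane. So $(i)$ fails.
\end{proof}

In particular, $\PC{p}{n+1}$ is Gromov hyperbolic for $1<p<\infty$, as is well known.

For the rest of this section, let $C\subseteq\R^d$ be Gromov hyperbolic, with $d\geq3$. Fix $e\in\Z^d\cap\intr C$ and put
\[
\Omega=\{\psi\in C^*\mid\psi(e)=1\}.
\]
This is a compact strictly convex set. Let $\Sigma$ be its relative boundary. We say that $\psi_1,\ldots,\psi_r\in\Sigma$ are \emph{$\epsilon$-separated} if there are $u_1,\ldots,u_r\in\R^d$ with
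\begin{equation}\label{eq:sep}
\epsilon<\psi_i(u_i)<\tfrac12,\qquad-\tfrac12<\psi_i(u_j)<0\quad(i\neq j).
\end{equation}
The point of the next lemma is that $\epsilon$ does not depend on the open set.

\begin{lemma}\label{lem:sep}
For every $r$ there is $\epsilon>0$ such that each nonempty open subset of $\Sigma$ contains $r$ points that are $\epsilon$-separated.
\end{lemma}
\begin{proof}
Otherwise there are nonempty open sets $O_\nu\subseteq\Sigma$ containing no $(1/\nu)$-separated $r$-tuple. Let $\Omega_\nu$ be a plane section of $\Omega$ through a point of $O_\nu$ and a relative interior point of $\Omega$. Cut off a cap around the former point by a chord parallel to a supporting line there.

Choose affine coordinates $(\xi,\eta)$ in which that point is $(0,1)$ and the chord has endpoints $(\pm1,0)$. By strict convexity we can take the cap so small that its arc lies in $O_\nu$ and that $\Omega_\nu$ meets the line $\eta=-1$.

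The horizontal width of $\Omega_\nu$ is concave in $\eta$, so it is at most $4$ for $0\leq\eta\leq1$. A segment from $(0,1)$ to a point of $\Omega_\nu$ with $\eta<0$ crosses the chord. It follows that
\[
\operatorname{conv}\{(\pm1,0),(0,1)\}\subseteq\Omega_\nu\subseteq\{\eta\leq1,\ |\xi|\leq5-\eta\}.
\]
The set on the right contains no line. So, along a subsequence, the cones over $\Omega_\nu$ converge in these coordinates to a proper cone. This cone is a limit slice of $C^*$. By Proposition~\ref{prop:hyp}, its section $\Omega_\infty=\lim\Omega_\nu$ is strictly convex.

Take $r$ distinct boundary points of $\Omega_\infty$ with $\eta>0$. Each is an extreme point, so an affine function separates it strictly from the others. After scaling, these functions satisfy inequalities of the form \eqref{eq:sep} for some $\epsilon>0$. The same inequalities hold at nearby boundary points of $\Omega_\nu$, which lie in $O_\nu$. The plane of $\Omega_\nu$ misses the origin, so every affine function on it has the form $\psi\mapsto\psi(u)$. For large $\nu$ this is a contradiction.
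\end{proof}

\subsection{Two lemmas on averaging}
Let $\psi\in\Sigma$. Write $x\preceq_\psi x'$ if $x=x'$ or $\psi(x)<\psi(x')$. A pair $(x,y)$ \emph{straddles} $\psi$ if $\psi(x)\leq0<\psi(y)$. The next lemma repeats the telescoping argument of Proposition~\ref{prop:grid}. Finding a good location by pigeonholing in this way is in the spirit of coarse differentiation \cite{EFW}.

\begin{lemma}\label{lem:avg}
Suppose that $\Pos(C)\subseteq\Pos(\fam)$, and let $\Psi\subseteq\Sigma$ be countable. There are finite sets $X_1\subseteq X_2\subseteq\cdots$ with union $\Q^d$, cones $K_\nu\in\fam$, and embeddings $f_\nu$ of $(X_\nu,\leq_C)$ in the order of $K_\nu$ with the following property. For each $\psi\in\Psi$ there are test functions $g^\psi_\nu$ for $f_\nu$, defined for large $\nu$, such that:
\begin{enumerate}
\item[(i)] $g_\nu^\psi(x)>0$ if $\psi(x)>0$, and $g_\nu^\psi(x)<0$ otherwise;
\item[(ii)] for every rational pair $(x,y)$ straddling $\psi$, the limit
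\[
R_\psi(x,y)=\lim_{\nu\to\infty}\frac{g_\nu^\psi(y)}{|g_\nu^\psi(x)|}
\]
exists in $[0,\infty]$;
\item[(iii)] $R_\psi(x,y)\leq R_\psi(x',y')$ for any two such pairs with $x\preceq_\psi x'$ and $y\preceq_\psi y'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a finite set $X\subseteq\Q^d$, functionals $\psi_1,\ldots,\psi_r\in\Psi$ and an integer $N\geq1$. Choose a nonzero $w_i\in C$ with $\psi_i(w_i)=0$. No other point of $\Omega$ vanishes on $w_i$, because $C^*$ is strictly convex. Since $\Omega$ is compact,
\begin{equation}\label{eq:smooth}
\psi_i(z)>0\quad\Longrightarrow\quad z+tw_i\in C\ \text{ for all large }t.
\end{equation}
We may therefore scale $w_i$ so that $x\leq_Cx'+w_i$ whenever $x,x'\in X$ and $x\preceq_{\psi_i}x'$.

For $m\in\{0,\ldots,N\}^r$ let $z_m=\sum_im_iw_i$, and let $Y=\bigcup_m(X+z_m)$. For each $i$ and each value $s$ among the $\psi_i(z_m)$, choose $s<s_1<s_2$ such that $\psi_i(Y)$ misses $(s,s_2]$. Put
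\[
a_{i,s}=s_2e-tw_i,\qquad b_{i,s}=s_1e+tw_i.
\]
Then $a_{i,s}\not\leq_Cb_{i,s}$. By \eqref{eq:smooth}, for large $t$ every point of $Y$ with $\psi_i>s$ lies above $a_{i,s}$, and every other point of $Y$ lies below $b_{i,s}$.

Let $F$ embed $Y$, together with all the points $a_{i,s}$ and $b_{i,s}$, in the order of some $K\in\fam$. By \eqref{eq:test} there are test functions $G_{i,s}$ for $F$ that are positive on $Y\cap\{\psi_i>s\}$ and negative on the rest of $Y$. For $x\in X$ put
\[
f^m(x)=F(x+z_m),\qquad g_i^m(x)=G_{i,\psi_i(z_m)}(x+z_m).
\]
Then $f^m$ is an embedding of $X$, and $g_i^m$ is a test function for it with the signs required in $(i)$. For pairs in $X$ straddling $\psi_i$, let
\[
\theta_i^m(x,y)=\frac{g_i^m(y)}{g_i^m(y)-g_i^m(x)}\in(0,1).
\]

Since $\psi_i(z_{m+\ee_i})=\psi_i(z_m)$, the functions $g_i^m$ and $g_i^{m+\ee_i}$ come from the same $G_{i,s}$. Thus $x\preceq_{\psi_i}x'$ implies $g_i^m(x)\leq g_i^{m+\ee_i}(x')$, and
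\begin{equation}\label{eq:mono}
\theta_i^m(x,y)\leq\theta_i^{m+\ee_i}(x',y')\qquad\text{if }x\preceq_{\psi_i}x'\text{ and }y\preceq_{\psi_i}y'.
\end{equation}
In particular, each difference $\theta_i^{m+\ee_i}(x,y)-\theta_i^m(x,y)$ is nonnegative. By telescoping, its average over $m\in\{0,\ldots,N-1\}^r$ is at most $1/N$. So there is an $m$ for which all these differences are at most $r|X|^2/N$. For this $m$ and for pairs as in \eqref{eq:mono},
\[
\theta_i^m(x,y)\leq\theta_i^m(x',y')+r|X|^2/N.
\]

Now let $X$ exhaust $\Q^d$, let $\{\psi_1,\ldots,\psi_r\}$ exhaust $\Psi$, and choose $N$ so that $r|X|^2/N\to0$. Along a diagonal subsequence, each of the countably many quantities $\theta$ converges. Its limit gives $R_\psi=\theta/(1-\theta)$, and $(ii)$ and $(iii)$ follow.
\end{proof}

The second lemma manufactures a linear map from finitely many values of an arbitrary one. It is the differentiation rule for box splines \cite{BHR}.

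\begin{lemma}\label{lem:box}
Let $U\subseteq\Z^d$ be finite. There are finitely supported weights $\omega_u:\Z^d\to[0,\infty)$, $u\in U$, with $\omega_u(e)>0$ and the following property. For every map $f$ from $\Z^d$ to a vector space, there is a linear map $T$ on $\R^d$ such that
\begin{equation}\label{eq:box}
Tu=\sum_{x\in\Z^d}\omega_u(x)\big(f(x+u)-f(x)\big)\qquad\text{for all }u\in U.
\end{equation}
\end{lemma}
\begin{proof}
Take a smooth, nonnegative, compactly supported function that is positive at $e+\frac12\one$. Let $\rho$ be its convolution with the uniform probability measures on all the segments $[0,u]$, $u\in U$. Let $\rho_u$ be the same convolution with the segment $[0,u]$ omitted. Then
\[
\partial_u\rho(y)=\rho_u(y)-\rho_u(y-u).
\]
Define $Tz=-\int f(\lfloor y\rfloor)\,\partial_z\rho(y)\,dy$, with the integer part taken coordinatewise. A change of variable gives \eqref{eq:box}, with $\omega_u(x)=\int_{x+[0,1)^d}\rho_u$. Since $\rho_u$ is continuous and positive at $e+\frac12\one$, we have $\omega_u(e)>0$.
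\end{proof}

\section{Main results}\label{sec:main}
We first prove the linearization theorem and then apply it to the $p$-cones.

\begin{theorem}\label{thm:lin}
Let $C\subseteq\R^d$, $d\geq3$, be a Gromov hyperbolic proper cone, and let $\fam$ be any family of proper cones. Then $\Pos(C)\subseteq\Pos(\fam)$ if and only if $C$ is a limit slice of $\fam$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:slice}, it suffices to assume $\Pos(C)\subseteq\Pos(\fam)$, fix finite sets $A\subseteq\Z^d\cap\intr C$ and $B\subseteq\Z^d\setminus C$, and find $K$ and $T$ satisfying \eqref{eq:AB}. We may assume that $r:=|B|\geq2$. Part I sets up an alternative, and parts II and III treat its two cases.

\medskip
\fbox{I}
Replace each $b\in B$ by a positive integer multiple, so that the open set
\[
\Sigma_b=\{\psi\in\Sigma\mid\psi(b)<-1\}
\]
is nonempty. Apply Lemma~\ref{lem:box} to $U=A\cup B$. Let $S$ be the finite set of all points $x$ and $x+u$ with $u\in U$ and $\omega_u(x)>0$. Choose an integer $M\geq2$ such that $|\psi(x)|<M$ for all $\psi\in\Sigma$ and $x\in S$.

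Apply Lemma~\ref{lem:avg} to a countable dense set $\Psi\subseteq\Sigma$. Call $\psi\in\Psi$ \emph{regular} if
\[
R_\psi(-Me,e)>0\qquad\text{and}\qquad R_\psi(-e,Me)<\infty.
\]

\medskip
\fbox{II}
Suppose that every $\Sigma_b$ contains a regular functional. Take $\nu$ so large that $S\subseteq X_\nu$. Let $T_\nu$ be the map given by Lemma~\ref{lem:box} for $f_\nu$, extended by zero outside $X_\nu$. Since $f_\nu$ is monotone, \eqref{eq:box} gives $T_\nu A\subseteq K_\nu$.

Let $b\in B$ and let $\psi\in\Sigma_b$ be regular. We drop $\psi$ from the notation and scale $g_\nu$ so that $g_\nu(-e)=-1$. By Lemma~\ref{lem:avg}$(iii)$, we have $0<R(-e,e)<\infty$, and $g_\nu$ converges on $S$ to the finite function
\[
h(x)=
\begin{cases}
R(-e,x)&\text{if }\psi(x)>0,\\
-R(-e,e)/R(x,e)&\text{if }\psi(x)\leq0.
\end{cases}
\]
The same lemma shows that $\psi(x)<\psi(x')$ implies $h(x)\leq h(x')$. If $\phi_\nu\in K_\nu^*$ is the functional defining $g_\nu$, then
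\[
\phi_\nu(T_\nu b)\longrightarrow\sum_x\omega_b(x)\big(h(x+b)-h(x)\big).
\]
No term is positive, because $\psi(b)<0$. The term $x=e$ is negative, because $\psi(e+b)<0$ gives $h(e+b)\leq0<h(e)$. Hence $T_\nu b\notin K_\nu$ for large $\nu$. As $B$ is finite, \eqref{eq:AB} holds.

\medskip
\fbox{III}
Suppose now that some $\Sigma_b$ contains no regular functional.

\fbox{III.a}
We claim that, for each $\psi\in\Psi\cap\Sigma_b$, there are $\sigma_\psi\in\{-1,1\}$ and $c_\psi\in[0,M]$ such that, for $x,y\in\Q^d$,
\begin{equation}\label{eq:jump}
-1<\sigma_\psi\psi(x)<c_\psi<\sigma_\psi\psi(y)\quad\Longrightarrow\quad g_\nu^\psi(x)/g_\nu^\psi(y)\to0.
\end{equation}
We again drop $\psi$ from the notation, and use Lemma~\ref{lem:avg}$(iii)$ repeatedly.

If $R(-e,Me)=\infty$, take $\sigma=1$ and
\[
c=\inf\{\psi(y)\mid\psi(y)>0,\ R(-e,y)=\infty\}.
\]
For $x,y$ as in \eqref{eq:jump}, we have $R(-e,y)=\infty$. If $\psi(x)\leq0$, then $R(x,y)\geq R(-e,y)=\infty$. If $\psi(x)>0$, then $R(-e,x)<\infty$. Either way, \eqref{eq:jump} holds.

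Otherwise $R(-Me,e)=0$. Take $\sigma=-1$ and
\[
c=\inf\{-\psi(y)\mid\psi(y)\leq0,\ R(y,e)=0\}.
\]
For $x,y$ as in \eqref{eq:jump}, we have $R(y,e)=0$. If $\psi(x)>0$, then $R(y,x)\leq R(y,e)=0$. If $\psi(x)\leq0$, then $R(x,e)>0$. Again \eqref{eq:jump} holds.

\fbox{III.b}
Let $\epsilon$ be a rational number as in Lemma~\ref{lem:sep}. Partition $\Psi\cap\Sigma_b$ according to the pair $(\sigma_\psi,\lfloor c_\psi/\epsilon\rfloor)$. There are finitely many classes, so one of them is dense in a nonempty open subset of $\Sigma$. The inequalities \eqref{eq:sep} are strict, so this class contains $\epsilon$-separated points $\psi_1,\ldots,\psi_r$, and we may take $u_1,\ldots,u_r$ rational. There are then a sign $\sigma$ and a rational $c\geq0$ with
\[
\sigma_{\psi_i}=\sigma,\qquad c\leq c_{\psi_i}<c+\epsilon\qquad(i=1,\ldots,r).
\]
Put $y_j=\sigma(ce+u_j)$ and $x_j=y_j-\sigma e/2$. By \eqref{eq:sep}, we have $\sigma\psi_i(y_i)>c_{\psi_i}$. On the other hand, $\sigma\psi_i$ takes a value in $(-1,c_{\psi_i})$ at every $x_j$ and at every $y_j$ with $j\neq i$.

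Since $\sigma(y_j-x_j)\in C$, the vector $v_j=\sigma(f_\nu(y_j)-f_\nu(x_j))$ lies in $K_\nu$. Let $\phi_i\in K_\nu^*$ be the functional defining $g_\nu^{\psi_i}$, divided by $|g_\nu^{\psi_i}(y_i)|$. By \eqref{eq:jump}, the matrix $(\phi_i(v_j))$ tends to the identity as $\nu\to\infty$.

Write $B=\{b_1,\ldots,b_r\}$, choose $\chi_j\in C^*$ with $\chi_j(b_j)<0$, and define
\[
T_\nu z=\sum_{j=1}^r\chi_j(z)\,v_j.
\]
Then $T_\nu C\subseteq K_\nu$ and $\phi_i(T_\nu b_i)\to\chi_i(b_i)<0$. So \eqref{eq:AB} holds for large $\nu$.
\end{proof}

By Proposition~\ref{prop:grid}, the same equivalence holds for $C=\R^k_+$. We do not know whether it holds for every proper cone $C$.

It remains to decide which $p$-cones are limit slices of $q$-cones. As in \cite{IL}, the answer is read off from the boundary at a point with a zero coordinate. Smoothness does not pass to limits, so we use the order of contact with a tangent line. A related exponent was used for isomorphisms in \cite{LLP}.

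\begin{lemma}\label{lem:contact}
Let $p,q\in(1,\infty)$, and suppose that $C_\nu=T_\nu^{-1}(\PC{q}{n_\nu+1})$ converges to $C=\PC{p}{3}$. Then $p\in\{2,q\}$ or $q<p<2$. If the $n_\nu$ are bounded, then $p\in\{2,q\}$.
\end{lemma}
\begin{proof}
For $a$ in the circle $\R\cup\{\infty\}$, put
\[
k_a(s)=\Big(\frac{|s-a|}{1+|a|}\Big)^{q-2},\qquad k_\infty(s)=1,\qquad b_a(t)=\int_0^t(t-s)k_a(s)\,ds.
\]
For finite $a$, the function $b_a$ is a positive multiple of $|t-a|^q$ plus an affine function. Moreover, $b_a(t)$ is continuous in $a$, and it is positive for $t\neq0$. Let $\mathcal F$ be the class of functions
\[
u(t)=\alpha+\beta t+\int b_a(t)\,d\mu(a),
\]
where $\mu$ is a finite nonnegative measure on the circle.

Suppose that a sequence in $\mathcal F$ is bounded at $0$ and $\pm\eta$ for some $\eta>0$. Considering $u(\eta)+u(-\eta)-2u(0)$ shows that the masses of the measures are bounded, and then so are $\alpha$ and $\beta$. Hence the sequence is bounded at every point, and a subsequence converges pointwise to a member of $\mathcal F$. A bound on the number of points in the support of $\mu$ passes to the limit.

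Write $T_\nu=(\ell_\nu,\ell_{\nu,1},\ldots,\ell_{\nu,n_\nu})$. For large $\nu$, the cone $C_\nu$ is not a subspace, so $\ell_\nu\neq0$. After scaling and passing to a subsequence, $\ell_\nu$ tends to a unit vector $\ell\in C^*$. Composing $T_\nu$ with rotations that tend to the identity, we may assume that $\ell_\nu=\ell$. On the plane $H=\{\ell=1\}$, we have $C_\nu\cap H=\{F_\nu\leq0\}$, where
\[
F_\nu=\sum_j|\ell_{\nu,j}|^q-1.
\]
The restriction of $F_\nu$ to any line lies in $\mathcal F$, with a measure supported on at most $n_\nu$ points.

Fix $o\in H\cap\intr C$. For large $\nu$, we have $F_\nu\leq0$ on a fixed disk around $o$. If $F_\nu(o)=0$, then by convexity $F_\nu$ vanishes on that disk, hence on every line through $o$, and $H\subseteq C_\nu$. This is impossible for large $\nu$. So we may rescale $F_\nu$ to have $F_\nu(o)=-1$, and then $-2\leq F_\nu\leq0$ on the disk.

Restricting to lines through $o$, we see that $(F_\nu)$ is pointwise bounded on $H$. A subsequence converges to a finite convex function $F$ \cite[Theorem 10.9]{Ro}, whose restrictions to lines lie in $\mathcal F$. We have $F\leq0$ on $C\cap H$, $F\geq0$ elsewhere, and $F(o)=-1$. Convexity gives $C\cap H=\{F\leq0\}$.

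The functional $\ell$ is positive on one of $(1,\pm1,0)$, say on $(1,1,0)$. So $H$ contains a line $x(t)=(\lambda(t),\lambda(t),t)$ with $\lambda(0)>0$. The convex functions $F$ and $E(x)=\norm{(x_1,x_2)}_p-x_0$ are negative at $o$ and have the same zero sublevel set in $H$. Hence, on bounded subsets of $H\setminus C$, both are comparable to the distance from $C\cap H$. Therefore
\[
u(t):=F(x(t))\asymp E(x(t))\asymp|t|^p\qquad(t\to0),
\]
where $\asymp$ means equality up to positive constant factors.

Suppose that $q\geq2$. Then $k_a(s)$ is jointly continuous, so $b_a(t)=O(t^2)$ uniformly in $a$. Thus $\alpha=\beta=0$ and
\[
u(t)/t^2\to\tfrac12\int k_a(0)\,d\mu(a).
\]
If this limit is positive, then $p=2$. Otherwise $\mu$ is concentrated at $0$, and $p=q$.

Suppose that $q<2$. For $|s|\leq1$ and finite $a$, we have $1\leq k_a(s)\leq1+2|s-a|^{q-2}$. So there is a constant $c_q$ with
\[
t^2/2\leq b_a(t)\leq c_q|t|^q\qquad\text{for all $a$ and }|t|\leq1.
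\]
Again $\alpha=\beta=0$, and now $q\leq p\leq2$. If the $n_\nu$ are bounded, then $\mu$ has finite support. In that case $u(t)\asymp|t|^q$ if $\mu(\{0\})>0$, and $u(t)\asymp t^2$ otherwise.
\end{proof}

\begin{theorem}\label{thm:main}
Let $p,q\in(1,\infty)$ and $m,n\geq2$.
\begin{enumerate}
\item[(i)] $\Pos(\PC{p}{m+1})\subseteq\Pos(\PC{q}{n+1})$ if and only if $m\leq n$ and $p\in\{2,q\}$.
\item[(ii)] $\Pos(\PC{p}{m+1})\subseteq\bigcup_{k\geq2}\Pos(\PC{q}{k+1})$ if and only if $p\in\{2,q\}$ or $q<p<2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The conditions are sufficient by Propositions~\ref{prop:slice} and~\ref{prop:known}. Conversely, either inclusion implies the same inclusion for $\PC{p}{3}$, which is a slice of $\PC{p}{m+1}$. Both cones are Gromov hyperbolic, by Propositions~\ref{prop:tau} and~\ref{prop:hyp}. So Theorem~\ref{thm:lin} makes both of them limit slices of the target family. Lemma~\ref{lem:contact} gives the conditions on $p$. In case $(i)$, the injectivity of the maps $T_\nu$ gives $m\leq n$.
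\end{proof}

Thus the isomorphism theorem of \cite{IL} remains true when isomorphism is weakened to having the same finite suborders.

\begin{corollary}\label{cor:pq}
Let $1\leq p<q\leq\infty$ and $n\geq2$. Then $\Pos(\PC{p}{n+1})=\Pos(\PC{q}{n+1})$ if and only if $(p,q,n)=(1,\infty,2)$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} covers $p,q\in(1,\infty)$. If exactly one of the cones is polyhedral, then by Proposition~\ref{prop:hyp} only that one realizes every $G_N^3$. The cones $\PC{1}{3}$ and $\PC{\infty}{3}$ are isomorphic.

There remains the case $(p,q)=(1,\infty)$, $n\geq3$. Choose a relative interior point $w_i$ of each of the $2^n$ facets of $\PC{1}{n+1}$, and let $a_i=(\epsilon,0)-w_i$. For small $\epsilon>0$, we have $a_i\leq w_j$ exactly when $i\neq j$. Suppose that $f$ embeds these points in the order of $\PC{\infty}{n+1}$. This cone has only $2n<2^n$ facets, so a single facet functional $\phi$ certifies both $a_i\not\leq w_i$ and $a_j\not\leq w_j$ for some $i\neq j$. Then $g=\phi\circ f$ satisfies
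\[
g(a_i)>g(w_i)\geq g(a_j)>g(w_j)\geq g(a_i),
\]
which is absurd.
\end{proof}

The failure of self-duality also has a finite witness, and a single witness serves in all dimensions. It is obtained by compactness, so the proof gives no bound on its size.

\begin{corollary}\label{cor:dual}
Let $p\in(1,\infty)$, $p\neq2$. Some poset in $\Pos(\PC{p}{3})$ does not embed in the order of the dual cone of $\PC{p}{n+1}$, for any $n$ and any inner product.
\end{corollary}
\begin{proof}
Each such dual is isomorphic to $\PC{p^*}{n+1}$. We have $p\notin\{2,p^*\}$, and $p^*<p<2$ is impossible. Apply Theorem~\ref{thm:main}$(ii)$.
\end{proof}

Finally, combining Theorem~\ref{thm:lin} with the description of the automorphism group, we can recognize a $p$-cone among all cones.

\begin{corollary}\label{cor:rigid}
Let $p\in(1,\infty)$ and $n\geq2$. A proper cone $K$ satisfies $\Pos(K)=\Pos(\PC{p}{n+1})$ if and only if it is isomorphic to $\PC{p}{n+1}$.
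\end{corollary}
\begin{proof}
Write $L=\PC{p}{n+1}$ and assume that $\Pos(K)=\Pos(L)$; the converse is clear. By Theorem~\ref{thm:lin}, $L$ is a limit slice of $K$, so $\dim K\geq n+1$. By Proposition~\ref{prop:hyp}, $K$ is Gromov hyperbolic, so it is also a limit slice of $L$. The dimensions therefore agree, and there are invertible matrices $A_\mu$ and $B_\nu$ with
\[
A_\mu L\to K,\qquad B_\nu K\to L.
\]
If $p=2$, a compact base of $K$ is a limit of ellipsoids, hence an ellipsoid, and we are done.

Let $p\neq2$, and let $\kappa(G)=\norm{G}\norm{G^{-1}}$ be the Euclidean condition number. If $\kappa(A_\mu)$ has a bounded subsequence, then a subsequence of $A_\mu/\norm{A_\mu}$ converges to an isomorphism from $L$ onto $K$. Suppose instead that $\kappa(A_\mu)\to\infty$. The products $B_\nu A_\mu$, with $\mu$ large in terms of $\nu$, show that for each $t>0$ there is $G_t$ with
\[
\kappa(G_t)>t,\qquad\dist(G_tL,L)<1/t.
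\]
These conditions are definable in the real exponential field, which is o-minimal \cite{Wi}. By definable choice and the monotonicity theorem \cite{vdD}, we can choose $G_t$ to be continuous for large $t$.

Each large $t$ then has some $t'>t$ with $\kappa(G_{t'}G_t^{-1})=2$. After normalization, these matrices converge along a sequence $t\to\infty$ to an invertible matrix $G$ with $\kappa(G)=2$. They map $G_tL$ onto $G_{t'}L$, so $GL=L$. But by Proposition~\ref{prop:IL}, every automorphism of $L$ has condition number $1$. This contradiction completes the proof.
\end{proof}

\end{document}
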